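# An Exact Law for Kronecker Adapters: What Component Design Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker adapter is specified by two component dimensions $r_1,r_2$ and a number of components $r$. Experiments show that this design matters and that the rank of the update does not explain how. We determine the loss that each design can reach in a wide layer. For least-squares fine-tuning on arbitrary data, in all but an exponentially small fraction of input bases, the optimal loss is given by one explicit variational formula. When $r\le r_2$, it says that the adapter chooses $rr_2$ output directions and divides $rd_{\rm in}/r_2$ ridge degrees of freedom among them. For general losses we compare the adapter with a LoRA whose down-projection is tethered to a random subspace. The comparison bounds short training runs in any nonlinear network, and it is exact for convex losses with few outputs. As a consequence, if the inputs evenly fill $n$ dimensions and the target is a randomly oriented low-rank update, a design with $r\le r_2$ matches LoRA of rank $\frac{r}{r_1}\min\{r_2,\frac{d_{\rm in}}{nr_2}\}$.

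## 1 Introduction

Adapters make fine-tuning cheap by restricting the weight update to a small family. LoRA (Hu et al., 2022) uses matrices of low rank. Kronecker adapters (Edalati et al., 2022) use

$$\Delta W=\sum_{i=1}^r B^{(i)}\otimes A^{(i)},\qquad A^{(i)}\in\mathbb R^{r_1\times d_{\rm in}/r_2},\quad B^{(i)}\in\mathbb R^{d_{\rm out}/r_1\times r_2},\tag{1}$$

whose rank can be as large as $rr_1r_2$. Bai et al. (2026) call the choice of $(r_1,r_2,r)$ *component design*. They find that rank predicts performance poorly, and they recommend a small $r_1$, a large $r_2$ and a moderate $r$. Their theorem bounds the time that gradient descent needs to align with the first gradient, for isotropic inputs. It says nothing about the loss a design can reach. Two questions remain:

- *How close can a given design come to full fine-tuning?*
- *Which design is best at a given budget, and when does it beat LoRA?*

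For LoRA the first question is answered by the Eckart–Young theorem. For Kronecker adapters it contains weighted low-rank approximation, which is NP-hard in general (Gillis and Glineur, 2011). We show that it has an exact answer when the layer is wide and the input basis is not tuned to the data.

We make three contributions.

- **An exact law.** Theorem 3.1 gives the optimal least-squares loss of every design. It assumes nothing about the input covariance, the labels or the sample size. It also supplies components $B^{(i)}$ for which convex training of the $A^{(i)}$ is near-optimal.
- **A description for general losses.** Theorem 3.3 compares the adapter with a LoRA whose down-projection can turn only by an angle of about $1/r_2$ from a random subspace.
- **Principles for design.** Corollary 3.4 converts designs into equivalent LoRA ranks. It recovers the three recommendations above, and shows that the benefit of $r_2$ requires anisotropic inputs and reverses at an explicit threshold.

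### 1.1 Related Works

**Kronecker adapters.** KronA (Edalati et al., 2022) and LoKr (Yeh et al., 2024) are instances of (1). For identity covariance, the best adapter comes from the singular value decomposition of a rearranged matrix (Van Loan and Pitsianis, 1993). Apart from cases that reduce to such a decomposition, we know of no earlier formula for the optimal loss. Li et al. (2026) show that the Kronecker and LoRA families are in general incomparable as sets. Zeng and Lee (2024) study the expressive power of LoRA, and Zhu et al. (2024) study LoRA with a frozen random down-projection.

**Random subspaces.** Regression in one random subspace is equivalent to ridge regression with the same degrees of freedom (Dereziński et al., 2020; LeJeune et al., 2024). Gordon (1988) and Amelunxen et al. (2014) treat general sets, and two recent preprints give Gaussian comparison theorems for matrix variables (arXiv:2612.20278; arXiv:2612.44434). In our problem the outputs are coupled by weight sharing, and the coupling is optimized after the basis is drawn.

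**Techniques.** We reveal a random rotation one query at a time, as in Bolthausen (2014), Rangan et al. (2019) and Lu (2021). Lemma B.1 is a finite-dimensional bound of the type found by Lehner (1999), and its proof imitates the decomposition of a free product by first letter. Collins and Male (2014), Bandeira et al. (2023) and Collins and Yamagishi (2026) give other routes to such bounds. The set in Definition 2.1 is a real instance of the quantum marginal problem (Klyachko, 2004).

### 1.2 Notations

We write
$$d=d_{\rm in},\qquad b=d/r_2,\qquad c=d_{\rm out}/r_1,\qquad k=rr_2,\qquad m=rr_1r_2 .$$
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|v\|_K^2=v^\top Kv$. A scalar added to a matrix stands for that multiple of $I$. A *frame* is an element of $\mathrm{St}(d,q)$, the set of $d\times q$ matrices with orthonormal columns. For $K$ acting on $\mathbb R^j\otimes\mathbb R^n$, $\operatorname{ptr}K$ is the $j\times j$ matrix of the traces of its blocks, divided by $n$.

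Throughout, $\epsilon\in(0,\frac12]$ and $D=(m/\epsilon)^C$, where $C$ is a sufficiently large universal constant. Small universal constants are denoted by $c_0$.

## 2 Preliminaries

### 2.1 Low-Rank Adapters

Let $X\in\mathbb R^{d\times N}$, $Y\in\mathbb R^{d_{\rm out}\times N}$ and $W_0$ be arbitrary. An update $W$ has loss $\frac1N\|Y-(W_0+W)X\|_F^2$. Let $\Delta$ be an unconstrained minimizer and let $\Sigma=XX^\top/N\neq0$. The excess loss of $W$ over full fine-tuning is
$$\mathcal E(W)=\|(W-\Delta)\Sigma^{1/2}\|_F^2 .$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta\Sigma^{1/2}$. The best LoRA of rank $x$ has excess loss $\tau(x)=\sum_{i>x}\sigma_i^2$. We extend $\tau$ to real $x\geq0$ by linear interpolation.

### 2.2 Kronecker Adapters

For $\alpha\le r_1$, the *slice* $W_\alpha\in\mathbb R^{c\times d}$ consists of rows $\alpha,\alpha+r_1,\alpha+2r_1,\dots$ of $W$. We assume $k\le c$. Appending zero outputs arranges this without changing the optimal loss.

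**Definition 2.1.** For an integer $s$, view $\Pi\in\mathbb R^{r_2s\times r_2s}$ as an $r_2\times r_2$ array of $s\times s$ blocks, and set
$$\mathcal Q_s=\Big\{\Pi\succeq0:\ \sum_{l=1}^{r_2}\Pi_{ll}\preceq\frac1{r_2}I_s\Big\}.$$
The set of *allocations* $\mathcal P\subset\mathbb R^k$ consists of the eigenvalue lists, in any order, of the matrices in $\mathcal Q_r$.

Every $\Pi\in\mathcal Q_s$ satisfies $\|\Pi\|\le\sum_l\|\Pi_{ll}\|\le1$. Moreover, by Lemma E.3,
$$\mathcal P\subseteq\Big\{p\ge0:\ \sum_jp_j\le\frac r{r_2}\Big\},\qquad\text{with equality if } r\le r_2.\tag{2}$$

## 3 Main Results

Section 3.1 gives the exact law for least squares. Section 3.2 treats general losses. Section 3.3 compares designs at a fixed budget.

### 3.1 The Optimal Loss of Every Design

**Problem settings.** The optimal losses of LoRA and full fine-tuning do not depend on the input basis. That of a Kronecker adapter does. We let the adapter read its input in a random basis, so that the update is $\Delta W\,O$ with $O$ a Haar orthogonal matrix. This changes nothing if the joint law of $(\Sigma,\Delta)$ is invariant under input rotations. Otherwise it can be enforced by a frozen rotation. Define
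$$\mathrm{OPT}=\inf\{\mathcal E(\Delta W\,O):\ \Delta W\text{ has the form (1)}\}.$$
All components may depend on $O$, and their norms are unrestricted.

For $0<p<\operatorname{rank}(\Sigma)/d$, let $\nu(p)$ be the ridge parameter with $pd$ degrees of freedom, and define $S(p)$ from it:
$$\operatorname{tr}\Sigma(\Sigma+\nu(p))^{-1}=pd,\qquad S(p)=\nu(p)\,\Sigma(\Sigma+\nu(p))^{-1}.$$
Set $S(0)=\Sigma$. For $p\ge\operatorname{rank}(\Sigma)/d$, set $\nu(p)=0$ and $S(p)=0$. Then $S$ is continuous and nonincreasing in the semidefinite order. Finally, let
$$M(p)=\sum_{\alpha=1}^{r_1}\Delta_\alpha S(p)\Delta_\alpha^\top,$$
$$\Phi(\beta)=\operatorname{tr}M(0)-\max_{p\in\mathcal P}\ \max_{[u_1,\dots,u_k]\in\mathrm{St}(c,k)}\ \sum_{j=1}^k u_j^\top\big(M(0)-M(\beta p_j)\big)u_j .$$

**Theorem 3.1 (Exact law).** *Fix any data and any design, and let $d\ge D^2$. With probability at least $1-e^{-d/D}$,*
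$$(1-\epsilon)\,\Phi(1+\epsilon)\ \le\ \mathrm{OPT}\ \le\ \Phi(1-\epsilon).$$
*Moreover, for every $\zeta>0$ there are $B^{(1)},\dots,B^{(r)}$, independent of $O$, such that with the same probability, least squares over the $A^{(i)}$ alone reaches excess loss at most $\Phi(1-\epsilon)+\zeta$.*

The proof is in Appendix B.

**Remark 3.2 (Two resources).** The adapter selects $rr_2$ output directions $u_j$, and it fits direction $j$ with $p_jd$ degrees of freedom. For $r\le r_2$, the only restriction is that these add up to at most $rd/r_2$. Increasing $r_2$ therefore gains directions and loses degrees of freedom. Increasing $r_1$ adds to neither resource, and only cuts the target into more slices. For $r_1=r_2=1$ we have $\mathcal P=[0,1]^r$ and $\Phi(1)=\tau(r)$, the Eckart–Young value.

### 3.2 Kronecker Adapters as Tethered LoRA

Let $s=rr_1$, and choose $\bar A\in\mathrm{St}(b,s)$ whose span contains all rows of all the $A^{(i)}$. Then
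$$\Delta W=\bar B\,(I_{r_2}\otimes\bar A)^\top,\qquad \bar B=\sum_{i=1}^rB^{(i)}\otimes R^{(i)},\quad R^{(i)}\in\mathbb R^{r_1\times s}.$$
This is a LoRA of rank $m$ with a structured down-projection. Let $\mathcal B$ be the set of all up-projections $\bar B$ of this form with $\|\bar B\|_F\le1$.

We replace the structure of the down-projection by a condition on angles. A frame $F\in\mathrm{St}(d,m)$ is *tethered* to $\Gamma\in\mathrm{St}(d,m)$ if $F^\top(I-\Gamma\Gamma^\top)F\in\mathcal Q_s$. For a loss $\mathcal L$ on updates and a Haar frame $\Gamma$, define
$$\Psi=\mathbb E_\Gamma\min\{\mathcal L(\bar BF^\top):\ \bar B\in\mathcal B,\ F\text{ tethered to }\Gamma\}.$$
When $r_1=1$ and $r\le r_2$, this model is simple. By (2), it consists of all updates in the unit Frobenius ball whose rows lie in an $m$-dimensional subspace with principal angles $\vartheta_j$ to $\Gamma$ satisfying
$$\frac1m\sum_j\sin^2\vartheta_j\le\frac1{r_2^2}.$$

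A *query* is a product of $O$ or $O^\top$ with a vector. One step of a gradient-based optimizer needs $2m$ queries, whatever the batch size: $m$ to rotate the down-projection, and $m$ to rotate its gradient back.

**Theorem 3.3 (Tether law).** *Let $\mathcal L$ be 1-Lipschitz in Frobenius norm and let $d\ge D^2$. Each statement below holds with probability at least $1-e^{-d/D}$.*

*(a) If an algorithm accesses $O$ only through at most $d/D$ queries and returns an adapter (1) with $\|\Delta W\|_F\le1$, then $\mathcal L(\Delta W\,O)\ge\Psi-\epsilon$.*

*(b) If $\mathcal L$ is convex and $d\ge Dd_{\rm out}$, then the minimum of $\mathcal L(\Delta W\,O)$ over all such adapters is within $\epsilon$ of $\Psi$.*

The proof is in Appendix C. Other radii and Lipschitz constants follow by scaling. In (a), the loss may pass through any nonlinear network.

### 3.3 Choosing a Design at a Fixed Budget

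Call the target *balanced* if the slices of the left singular vectors of $\Delta\Sigma^{1/2}$ with $\sigma_i>0$ are mutually orthogonal and of equal length. This is automatic when $r_1=1$. It also holds in the limit $c\to\infty$ for a target of fixed rank with randomly oriented outputs.

**Corollary 3.4 (Equivalent LoRA rank).** *Suppose that the target is balanced.*

*(a) For every $\Sigma$, we have $\tau(rr_2/r_1)\le\Phi(1)\le\tau(\lfloor r/r_2\rfloor/r_1)$.*

*(b) Let $\Sigma$ be a multiple of a projection of rank $n$, and suppose that $r\le r_2$ or that $n$ divides $d$. Then $\Phi(1)=\tau(r_{\rm eff})$ with*
$$r_{\rm eff}=\frac r{r_1}\min\Big\{r_2,\ \frac d{nr_2}\Big\}.\tag{3}$$

*(c) Let $M(p)=\ell(p)M(0)$ with $\ell$ convex, and let the top $\lceil rr_2/r_1\rceil$ singular values be equal. Then $\Phi(1)=\tau(r_{\rm eff})$ with $r_{\rm eff}=\frac{rr_2}{r_1}\big(1-\ell(r_2^{-2})\big)$.*

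*In (b) and (c), $|\mathrm{OPT}-\tau(r_{\rm eff})|\le2\epsilon\,\tau(0)$ on the event of Theorem 3.1.*

**Remark 3.5 (Design principles).** In a square layer, LoRA with the same number of parameters has rank $r_0=\frac r2(\frac{r_1}{r_2}+\frac{r_2}{r_1})$. In the setting of (b),
$$\frac{r_{\rm eff}}{r_0}=\frac{2\min\{r_2^2,\ d/n\}}{r_1^2+r_2^2}.$$

1. The choice $r_1=1$ is best.
2. Increasing $r_2$ helps up to $\sqrt{d/n}$ and hurts beyond it.
3. Increasing $r$ has diminishing returns, because $\tau$ is convex. It has none once $r_{\rm eff}$ reaches the rank of the target.
4. A design has $r_{\rm eff}>r_0$ exactly when $r_1<r_2$ and $r_1^2+r_2^2<2d/n$. The gain is always less than a factor of two.

For $\Sigma=I$ we get $r_{\rm eff}=r/(r_1r_2)$, and LoRA is the best design. This is consistent with the alignment theorem of Bai et al. That theorem assumes that $r$ is at least the Kronecker rank of the gradient, which itself depends on $r_1$ and $r_2$.

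## 4 Comparison with Reported Experiments

We ran no experiments, and the following comparison is only qualitative. Formula (3) predicts that raising $r_1=r_2$ at fixed $r$ never helps, although it raises the rank. For $r=8$ and $r_1=r_2=2,4,8,16$, Bai et al. report GSM8k accuracies of 56.71, 56.58, 56.38 and 56.56, while $rr_1r_2$ grows from 32 to 2048. For CLIP with $r_1=r_2=2,8,32$, they report 89.69, 88.70 and 88.09. They do not observe the predicted reversal in $r_2$ in the range they test.

## 5 Conclusion and Limitations

We have determined the optimal least-squares loss of every component design in a wide layer, and described the same constraint geometrically for general losses.

The results concern the optimized loss of one adapted layer in a random input basis. They do not address generalization, or the convergence of joint training of $A^{(i)}$ and $B^{(i)}$. The required width is a large polynomial in $m/\epsilon$, which excludes full-rank designs. The error in Theorem 3.1 is relative to the remaining loss, so it does not rank designs that all remove a negligible fraction of it. For nonconvex losses we prove only a lower bound, and only for a limited number of steps.

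## A The Splitting Lemma

Call an event *likely* if it fails with probability at most $\exp(-d(\epsilon/m)^{C'})$ whenever $d\ge(m/\epsilon)^{C''}$, for universal $C',C''$. An intersection of $d^{\,\mathrm{poly}(m/\epsilon)}$ events that are likely with common constants is likely. It suffices to show that the conclusions of the theorems are likely.

Both proofs rest on one observation. The space that an algorithm explores splits into two orthogonal parts. One looks random to the data, and the other looks random to the adapter.

**Lemma A.1.** *Let $0<\delta<\frac14$, $m\le q$ and $qm\log(1/\delta)\le c_0\delta^2d$. Consider a randomized algorithm that makes at most $q$ queries. There are random frames $G,V\in\mathrm{St}(d,q)$, with $G^\top V=0$, whose joint span contains every vector submitted to $O$ and every vector returned by $O^\top$.*

*Put $H=OV$. Fix a function $\phi$ on $\mathrm{St}(d,m)$ that is 1-Lipschitz in spectral norm, with Haar mean $\mathbb E\phi$. Fix a symmetric $Q$ on $\mathbb R^j\otimes\mathbb R^d$ with $j\le m$. With probability $1-O(e^{-c_0\delta^2d})$, both $\Gamma=G$ and $\Gamma=H$ satisfy*
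$$|\phi(\Gamma J)-\mathbb E\phi|\le\delta\quad\text{for all }J\in\mathrm{St}(q,m),\tag{4}$$
$$\|(I_j\otimes\Gamma)^\top Q(I_j\otimes\Gamma)-\operatorname{ptr}Q\otimes I_q\|\le\delta\|Q\|.\tag{5}$$

*Proof.* First let $\Gamma$ be a Haar frame. For fixed $J$, the frame $\Gamma J$ is Haar. Lemma E.1 and a net of $(O(1)/\delta)^{qm}$ values of $J$ give (4). The quadratic form in (5), at a fixed unit vector, has mean zero and is $2\|Q\|$-Lipschitz in $\Gamma$. Lemma E.1 and a $\frac14$-net of the sphere give (5). After rescaling $\delta$, it remains to couple each of $G,H$ to a Haar frame at distance $O(\delta)$.

Simulate the algorithm in $q$ rounds. Round $t$ requests $Ov_t$ and then $g_t=O^\top u_t$, where $v_t$ and $u_t$ are unit vectors orthogonal to the vectors already known on their respective sides. One of them is the normalized new component of the algorithm's $t$-th query, if there is one. Any other choice is made by a fixed rule. Set $V=[v_1,\dots,v_q]$ and $G=[g_1,\dots,g_q]$.

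Given the past, $O$ is a uniformly random isometry between the two unexplored spaces. So $g_t$ is uniform on the unit sphere orthogonal to $E_t=[v_1,g_1,\dots,g_{t-1},v_t]$. Draw independent $z_t\sim\mathcal N(0,I_{2t-1}/d)$ and $\rho_t\sim\chi_{d-2t+1}/\sqrt d$. Given the past, $\rho_tg_t+E_tz_t$ has law $\mathcal N(0,I/d)$. These vectors therefore form a matrix $\Xi$ with i.i.d. Gaussian entries, and
$$\Xi-G=G\operatorname{diag}(\rho_t-1)+E_qZ,$$
where $Z$ has the zero-padded $z_t$ as columns. By Lemma E.1, both terms have norm at most $\delta$ with the stated probability. The polar factor of $\Xi$ is Haar, and it then lies within $4\delta$ of $G$. The argument for $H$ is symmetric. ∎

## B Proof of Theorem 3.1

The proof has five parts. Parts 1 and 2 prove a uniform operator inequality. Part 3 turns it into a bound on regression, and Parts 4 and 5 apply this bound to the adapter and to its dual problem.

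Set $\xi=\epsilon/(3r_2^2)$, $\theta=\xi/8$ and $\hat O=I_k\otimes O$. We write $w=(w_1,\dots,w_k)\in\mathbb R^k\otimes\mathbb R^d$ and identify $\mathbb R^d=\mathbb R^{r_2}\otimes\mathbb R^b$.

**Part 1: An operator inequality**

**Lemma B.1.** *Let $0\preceq L,L'\preceq1/\theta$ be fixed operators on $\mathbb R^k\otimes\mathbb R^d$. Suppose that $\operatorname{ptr}(L+\theta)^{-1}\preceq1+2\theta$ and $\operatorname{ptr}(L'+\theta)^{-1}\preceq1+2\theta$. Then it is likely that $K=L+\hat O^\top L'\hat O\succeq1-6\theta$.*

*Proof.* Use Lemma A.1 with $\delta=\theta^2$ and the largest admissible $q$. Let $T=I-\theta K/3$, which satisfies $0\prec T\preceq I$, and let $t=\lfloor q/(3k)\rfloor$. Starting from a uniform unit vector $w^0$, compute $w=T^tw^0/\|T^tw^0\|$ and $\hat Ow$. This takes at most $q$ queries.

Let $v$ be a top unit eigenvector of $T$. The moments $\langle w^0,T^iw^0\rangle$ are log-convex in $i$, so
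$$\langle w,Tw\rangle\ge\langle w^0,T^{2t}w^0\rangle^{1/(2t)}\ge\|T\|\,|\langle w^0,v\rangle|^{1/t}.$$
Except with probability $\sqrt{kd}\,e^{-\theta^2t/3}$, the last factor is at least $1-\theta^2/3$. In that case $\langle w,Kw\rangle\le\lambda_{\min}(K)+\theta$.

By (5), $\|(L+\theta)^{-1/2}(I\otimes G)\|^2\le1+3\theta$, and the same holds for $L'$ and $H$. Hence
$$L+\theta\succeq\frac{I\otimes GG^\top}{1+3\theta},\qquad \hat O^\top(L'+\theta)\hat O\succeq\frac{I\otimes VV^\top}{1+3\theta}.$$
Each $w_j$ lies in the span of $G$ and $V$. Adding the two inequalities gives $\langle w,Kw\rangle+2\theta\ge1-3\theta$. ∎

**Part 2: Uniformity**

For $\nu>0$, let $h(\nu)=d/\operatorname{tr}(\Sigma+\nu)^{-1}$. Then $h(\nu)\ge\nu$, and $h'\ge1$ by the Cauchy–Schwarz inequality.

**Lemma B.2.** *Fix a subspace $\mathcal T\subset\mathbb R^d$ of dimension at most $\theta^2d$. The following is likely. For all $\nu_1,\dots,\nu_k>0$, all $y_1,\dots,y_k\in\mathcal T$, all $R$ on $\mathbb R^k\otimes\mathbb R^{r_2}$ with $\operatorname{ptr}(RR^\top)\preceq I$, and all $w,z$ with $\hat Ow=(R\otimes I_b)z$,*
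$$\sum_j\frac{\|w_j-\Sigma(\Sigma+\nu_j)^{-1}y_j\|^2_{\Sigma+\nu_j}}{h(\nu_j)}+\|z\|^2\ge(1-\xi)\|w\|^2.\tag{6}$$

*Proof.* Let $K_\nu=(h(\nu)(\Sigma+\nu)^{-1}+\theta)^{-1}$. Let $T_\nu=(\Sigma+\nu)^{-1}T_0$, where the columns of $T_0$ are a basis of $\Sigma\mathcal T$. The matrix of the quadratic form $v\mapsto\min_a\|v-T_\nu a\|^2_{K_\nu}$ is
$$L_\nu=K_\nu-K_\nu T_\nu(T_\nu^\top K_\nu T_\nu)^{-1}T_\nu^\top K_\nu .$$
Put $L=\bigoplus_jL_{\nu_j}$ and $L'=(RR^\top+\theta)^{-1}\otimes I_b$. Since $K_\nu\preceq(\Sigma+\nu)/h(\nu)$, the sum in (6) is at least $\langle w,Lw\rangle$. Also $\|z\|^2\ge\langle\hat Ow,L'\hat Ow\rangle$.

Every such pair satisfies the hypotheses of Lemma B.1. This is immediate for $L'$. For $L$, we have $0\preceq L_\nu\preceq K_\nu\preceq1/\theta$. The matrix $(L_\nu+\theta)^{-1}-(K_\nu+\theta)^{-1}$ has rank at most $\theta^2d$ and norm at most $1/\theta$, and $\operatorname{tr}K_\nu^{-1}=(1+\theta)d$. Hence $\operatorname{tr}(L_\nu+\theta)^{-1}\le(1+2\theta)d$.

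Each entry of $L_\nu$ is a rational function of $\nu$ of degree $\mathrm{poly}(d)$, bounded by $1/\theta$. It has $\mathrm{poly}(d)$ monotone pieces, so the curve $\nu\mapsto L_\nu$ has length at most $\mathrm{poly}(d)/\theta$, whatever the condition number of $\Sigma$. The operators $L$ thus have a $\theta$-net of size $(\mathrm{poly}(d)/\theta^2)^k$. The operators $L'$ have one of size $(3/\theta^2)^{(kr_2)^2}$.

Apply Lemma B.1 to all pairs from these nets. It is then likely that $L+\hat O^\top L'\hat O\succeq1-8\theta$ for all pairs. ∎

**Part 3: Regression with shared weights**

For $p\in[0,1]$, set $\gamma(p)=\nu(p+3\xi)/(1-p-2\xi)$ if $\nu(p+3\xi)>0$, and $\gamma(p)=0$ otherwise. In the first case the denominator exceeds $\xi$, so $\gamma$ is continuous. For $\eta>0$, the function
$$\mu(p)=(p+\xi)(\gamma(p)+\eta)$$
is continuous and positive. For an orthogonal projection $P$ on $\mathbb R^k\otimes\mathbb R^{r_2}$, define
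$$\mathcal V_\eta(P)=\big(\mu(\operatorname{ptr}P)^{-1/2}\otimes I\big)\operatorname{range}P .$$

**Lemma B.3.** *(a) Every subspace $\mathcal V\subset\mathbb R^k\otimes\mathbb R^{r_2}$ equals $\mathcal V_\eta(P)$ for some $P$.*

*(b) On the event of Lemma B.2, the following holds for all $\eta>0$. If $\operatorname{ptr}P=\operatorname{diag}(p)$, $y_j\in\mathcal T$ and $\hat Ow\in\mathcal V_\eta(P)\otimes\mathbb R^b$, then*
$$\sum_j\|w_j-y_j\|_\Sigma^2+2\eta\|w\|^2\ \ge\ \sum_j\|y_j\|^2_{S(p_j+3\xi)}.\tag{7}$$

*Proof.* (a) For $0\preceq\Lambda\preceq I_k$, let $P_\Lambda$ be the projection onto $(\mu(\Lambda)^{1/2}\otimes I)\mathcal V$. The map $\Lambda\mapsto\operatorname{ptr}P_\Lambda$ is a continuous self-map of a compact convex set. Take $P=P_\Lambda$ at a Brouwer fixed point.

(b) Put $\nu_j=\nu(p_j+3\xi)+\eta$ and $\gamma_j=\gamma(p_j)+\eta$. If $\nu=\nu(p+3\xi)>0$, then $h(\nu)=\nu/(1-p-3\xi)\ge\gamma(p)$. Together with $h'\ge1$ and $h(\eta)\ge\eta$, this gives $\gamma_j\le h(\nu_j)$.

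Apply (6) to the vectors $\sqrt{\gamma_j}\,w_j$ and $\sqrt{\gamma_j}\,y_j$, with
$$R=\big(\operatorname{diag}(p_j+\xi)^{-1/2}\otimes I\big)P,\qquad z_j=\sqrt{\mu(p_j)}\,Ow_j .$$
This is allowed because $z\in\operatorname{range}P\otimes\mathbb R^b$ and $\operatorname{ptr}(RR^\top)=\operatorname{diag}\big(\frac{p_j}{p_j+\xi}\big)$. Writing $\hat y_j=\Sigma(\Sigma+\nu_j)^{-1}y_j$, we obtain
$$\sum_j\|w_j-\hat y_j\|_{\Sigma+\nu_j}^2\ge\sum_j(1-p_j-2\xi)\gamma_j\|w_j\|^2\ge\sum_j(\nu_j-2\eta)\|w_j\|^2 .$$
Completing the square gives
$$\|w_j-y_j\|_\Sigma^2+\nu_j\|w_j\|^2=\|y_j\|^2_{\nu_j\Sigma(\Sigma+\nu_j)^{-1}}+\|w_j-\hat y_j\|^2_{\Sigma+\nu_j}.$$
Sum over $j$ and use $\nu_j\Sigma(\Sigma+\nu_j)^{-1}\succeq S(p_j+3\xi)$. ∎

**Part 4: The lower bound**

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M(0)$, padded with zeros. Let $Z$ project onto its top $k'=k+\lceil16k/\epsilon^2\rceil$ eigenvectors, with $Z=I$ if $k'\ge c$. Let $\mathcal T$ be the span of the rows of all the $Z\Delta_\alpha$. Its dimension is at most $r_1k'\le\theta^2d$. We work on the event of Lemma B.2.

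Take any adapter and put $W=\Delta W\,O$. Choose $U=[u_1,\dots,u_k]\in\mathrm{St}(c,k)$ whose span contains all columns of the $B^{(i)}$. Set
$$w_{\alpha j}=W_\alpha^\top u_j,\qquad y_{\alpha j}=\Delta_\alpha^\top u_j,\qquad \tau_U=\operatorname{tr}\big((I-UU^\top)M(0)\big).$$
Then
$$\mathcal E(W)=\tau_U+\sum_{\alpha,j}\|w_{\alpha j}-y_{\alpha j}\|_\Sigma^2,\qquad \hat Ow_\alpha=\sum_iC^{(i)}\otimes a^{(i)}_\alpha.\tag{8}$$
Here $a^{(i)}_\alpha$ is row $\alpha$ of $A^{(i)}$, and $C^{(i)}=U^\top B^{(i)}$ is read as a vector in $\mathbb R^k\otimes\mathbb R^{r_2}$.

Fix $\eta>0$. By Lemma B.3(a), the span of the $C^{(i)}$ is $\mathcal V_\eta(P)$ for some $P$ of rank at most $r$. Rotating $U$ within its span, we may assume that $\operatorname{ptr}P=\operatorname{diag}(p)$. By Lemma E.3, $p\in\mathcal P$ and $p+3\xi\mathbf 1\in(1+\epsilon)\mathcal P$.

Define the seminorms
$$|y|_\Sigma^2=\sum_{\alpha,j}\|y_{\alpha j}\|_\Sigma^2,\qquad |y|_S^2=\sum_{\alpha,j}\|y_{\alpha j}\|^2_{S(p_j+3\xi)}.$$
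Then $|\cdot|_S\le|\cdot|_\Sigma$ and $\Phi(1+\epsilon)\le\tau_U+|y|_S^2$. The truncated targets $y'_{\alpha j}=\Delta_\alpha^\top Zu_j$ lie in $\mathcal T$, and
$$|y-y'|_\Sigma^2\le k\lambda_{k'+1}\le\frac k{k'-k}\sum_{i>k}\lambda_i\le\frac{\epsilon^2}{16}\tau_U .$$
Apply (7) to $w_\alpha$ and $y'_\alpha$, and sum over $\alpha$. Two triangle inequalities give
$$|y|_S\le|w-y|_\Sigma+\frac\epsilon2\sqrt{\tau_U}+\sqrt{2\eta}\,\|W\|_F .$$
By (8), it follows that
$$\Phi(1+\epsilon)^{1/2}\le(1+\tfrac\epsilon2)\,\mathcal E(W)^{1/2}+\sqrt{2\eta}\,\|W\|_F .$$
Let $\eta\to0$ and use $(1+\epsilon/2)^{-2}\ge1-\epsilon$.

**Part 5: The upper bound by duality**

Let $(p^*,U)$ attain $\Phi(1-\epsilon)$, and define $y_{\alpha j}$ and $\tau_U$ as in Part 4. By Lemma E.3, there is a projection $P$ of rank at most $r$ with $\operatorname{ptr}P=\operatorname{diag}(p)$ and $p_j\ge(1-\epsilon)p_j^*+3\xi$.

Suppose first that $\Sigma\succ0$. Mark with a tilde the objects built from $\Sigma^{-1}$ in place of $\Sigma$. For $0<x<1$ we have $\tilde\nu(1-x)=1/\nu(x)$. Therefore
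$$\Sigma\,\tilde S(1-x)\,\Sigma=\Sigma-S(x)\qquad(0\le x<1).\tag{9}$$
The space $\mathcal V=\tilde{\mathcal V}_\eta(I-P)^\perp$ has dimension at most $r$. Let $C^{(1)},\dots,C^{(r)}$ span it, and set $B^{(i)}=UC^{(i)}$. These matrices do not depend on $O$.

As the $A^{(i)}$ vary, the vectors $w_\alpha$ in (8) range independently over $\hat O^\top(\mathcal V\otimes\mathbb R^b)$. Take the least-squares choice and set $z_{\alpha j}=\Sigma(y_{\alpha j}-w_{\alpha j})$. The normal equations give
$$\hat Oz_\alpha\in\tilde{\mathcal V}_\eta(I-P)\otimes\mathbb R^b,\qquad|w-y|_\Sigma^2=|y|_\Sigma^2-|w|_\Sigma^2 .$$
Apply (7) to $z_\alpha$, with covariance $\Sigma^{-1}$, projection $I-P$ and targets $\Sigma y_{\alpha j}$. These targets span a fixed space of dimension at most $m$. Since $\|z_{\alpha j}-\Sigma y_{\alpha j}\|_{\Sigma^{-1}}=\|w_{\alpha j}\|_\Sigma$, identity (9) shows that it is likely that
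$$|w|_\Sigma^2+2\eta\|z\|^2\ge|y|_\Sigma^2-\sum_{\alpha,j}\|y_{\alpha j}\|^2_{S(p_j-3\xi)} .$$
Also $\|z\|^2\le\|\Sigma\|\,|y|_\Sigma^2$. Hence
$$\mathcal E(W)\le\tau_U+\sum_ju_j^\top M\big((1-\epsilon)p^*_j\big)u_j+2\eta\|\Sigma\|\,|y|_\Sigma^2 .$$
For small $\eta$, this is at most $\Phi(1-\epsilon)+\zeta$.

If $\Sigma$ is singular, keep $(p^*,U,\Delta)$ and run the argument with $\Sigma+\eta'$, which only increases the loss. As $\eta'\to0$, the degrees of freedom converge at each $\nu>0$. They are strictly decreasing in $\nu$, so $\nu(x)$ converges for $0<x<1$, and $S(x)$ converges for $0\le x<1$. Thus the same conclusion holds for small $\eta'$.

The failure probability does not depend on $\zeta$. Letting $\zeta\to0$ and using continuity of measure shows that $\mathrm{OPT}\le\Phi(1-\epsilon)$ is likely. ∎

## C Proof of Theorem 3.3

For $\bar B\in\mathcal B$ and $\Pi\in\mathcal Q_s$, let $\psi_{\bar B,\Pi}(\Gamma)$ be the minimum of $\mathcal L(\bar BF^\top)$ over
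$$F=\Gamma(I-\Pi)^{1/2}+\Gamma'\Pi^{1/2},\qquad\Gamma'\in\mathrm{St}(d,m),\quad\Gamma^\top\Gamma'=0.$$
By polar decomposition, the minimum inside the definition of $\Psi$ is
$$\psi(\Gamma)=\min_{\bar B,\ \Pi,\ J\in\mathrm{St}(m,m)}\psi_{\bar B,\Pi}(\Gamma J).$$
Moving $\Gamma'$ by the rotation of Lemma E.2(b) shows that all these functions are 3-Lipschitz in $\Gamma$ for the spectral norm.

We use Lemma A.1 with $\delta$ a sufficiently high fixed power of $\epsilon/m$, and with the largest admissible $q$. Put $\delta_1=r_2^2\delta$, and let $H_1,\dots,H_{r_2}\in\mathbb R^{b\times q}$ be the row blocks of $H$. Apply (5) to $Q=\sum_{l,l'}e_le_{l'}^\top\otimes e_le_{l'}^\top\otimes I_b$, which has norm $r_2$. This gives
$$\big\|r_2[H_1,\dots,H_{r_2}]^\top[H_1,\dots,H_{r_2}]-I\big\|\le\delta_1.\tag{10}$$

**Part 1: Statement (a)**

Factor the output as $\bar B(I\otimes\bar A)^\top$, and spend $m$ more queries on $F=O^\top(I\otimes\bar A)$. Then $\Delta W\,O=\bar BF^\top$ and
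$$F=GC_1+VC_2,\qquad C_2=[H_1^\top\bar A,\dots,H_{r_2}^\top\bar A].$$
Put $\Pi=C_2^\top C_2=I-C_1^\top C_1$. By (10), $\Pi'=\Pi/(1+\delta_1)$ lies in $\mathcal Q_s$.

Write $C_1=J_1(I-\Pi)^{1/2}$ and $C_2=J_2\Pi^{1/2}$ with $J_1,J_2\in\mathrm{St}(q,m)$. The frame $GJ_1(I-\Pi')^{1/2}+VJ_2\Pi'^{1/2}$ is tethered to $GJ_1$. By Lemma E.2(a), it lies within $2\sqrt{\delta_1}$ of $F$. By (4),
$$\mathcal L(\bar BF^\top)\ge\psi(GJ_1)-2\sqrt{\delta_1}\ge\Psi-3\delta-2\sqrt{\delta_1}\ge\Psi-\epsilon .$$

**Part 2: The lower bound in (b)**

Let $\mathcal K=\{I_{r_2}\otimes A:\ A\in\mathbb R^{b\times s},\ \|A\|\le1\}$. The adapters in the unit Frobenius ball are exactly the products $\bar BK^\top$ with $\bar B\in\mathcal B$ and $K\in\mathcal K$.

For fixed $\bar B$, the function $K\mapsto\mathcal L(\bar BK^\top O)$ is convex and 1-Lipschitz, and $\mathcal K$ has diameter at most $2\sqrt m$. Projected subgradient descent finds an $\epsilon/4$-minimizer with $O(m^2/\epsilon^2)$ queries. Apply (a), with accuracy $\epsilon/4$, to this algorithm for each $\bar B$ in an $\epsilon/4$-net of $\mathcal B$. The net has at most $(12/\epsilon)^{md_{\rm out}}$ points, so the union bound is covered by $d\ge Dd_{\rm out}$.

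**Part 3: The upper bound in (b)**

The function $\psi_{\bar B,\Pi}$ is Lipschitz in $\bar B$ and $\frac12$-Hölder in $\Pi$. By Lemma E.1, a net over $(\bar B,\Pi,J)$ and $d\ge Dd_{\rm out}$, some frame $\Gamma$ satisfies
$$\psi(\Gamma)\le\Psi+\epsilon/8,\qquad \psi_{\bar B,\Pi}(\Gamma J)\ge\mathbb E\psi_{\bar B,\Pi}-\epsilon/8\quad\text{for all }(\bar B,\Pi,J).$$
So we can fix a pair $(\bar B,\Pi)$ with $\mathbb E\psi_{\bar B,\Pi}\le\Psi+\epsilon/4$. Define the nonempty compact convex sets
$$\mathcal C=\{F:\ \|F\|\le1,\ \mathcal L(\bar BF^\top)\le\Psi+\epsilon/2\},\qquad\mathcal D=O^\top\mathcal K-\mathcal C .$$
It suffices to show that $\mathcal D$ has a point of Frobenius norm at most $\rho=\epsilon/2$.

Run the margin perceptron from $Z_0=0$. At step $t$, use $2m$ queries to find $E_t\in\mathcal D$ minimizing $\langle Z_t,\cdot\rangle$. Stop if $\langle Z_t,E_t\rangle>\frac\rho2\|Z_t\|_F$, and otherwise set $Z_{t+1}=Z_t+E_t$. Until it stops,
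$$\|Z_{t+1}\|_F^2\le(\|Z_t\|_F+\rho/2)^2+4m .$$
By induction, $\|Z_t\|_F\le t\rho/2+2\sqrt{mt}$. At $t=\lceil16m/\rho^2\rceil$, the point $Z_t/t\in\mathcal D$ is therefore as required. It remains to show that, on the likely event given by (4) and (10), the algorithm does not stop earlier.

Let $Z=GC_1+VC_2$ be a nonzero iterate, scaled so that $\|Z\|_F=1$. Put
$$a_1=\|C_1(I-\Pi)^{1/2}\|_*,\qquad a_2=\|C_2\Pi^{1/2}\|_* .$$
By polar decomposition, choose $J_1,J_2\in\mathrm{St}(q,m)$, whose ranges contain those of $C_1$ and $C_2$ respectively, such that
$$\langle C_1,J_1(I-\Pi)^{1/2}\rangle=a_1,\qquad \langle C_2,J_2\Pi^{1/2}\rangle=-a_2 .$$

*The data side.* By (4), $\mathcal C$ contains some $F=GJ_1(I-\Pi)^{1/2}+\Gamma'\Pi^{1/2}$ with $\Gamma'$ a frame orthogonal to $GJ_1$. Then
$$\langle Z,F\rangle=a_1+\langle VC_2,\Gamma'\Pi^{1/2}\rangle\ge a_1-a_2 .$$

*The adapter side.* Put $H'=HJ_2$ and $\mathbf H=[H_1J_2,\dots,H_{r_2}J_2]$. Stack the $r_2$ column blocks of $\Pi^{1/2}$ vertically into a matrix $\mathbf S$, so that $\mathbf S^\top\mathbf S=\sum_l\Pi_{ll}\preceq I/r_2$. Set
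$$K=I_{r_2}\otimes\frac{r_2\,\mathbf H\mathbf S}{1+\delta_1}.$$
By (10), $K\in\mathcal K$ and $\|H'^\top K-\Pi^{1/2}\|_F\le\delta_2$, where $\delta_2=2\delta_1\sqrt m$. So $K_\perp=(I-H'H'^\top)K$ satisfies $K_\perp^\top K_\perp\preceq I-\Pi+2\delta_2$. Since $OG$ is orthogonal to $H$,
$$\langle OZ,K\rangle=\langle OGC_1,K_\perp\rangle+\langle C_2,J_2H'^\top K\rangle\le a_1+\sqrt{2m\delta_2}-a_2+\delta_2 .$$

Together, the two sides give $\langle Z,O^\top K-F\rangle\le\sqrt{2m\delta_2}+\delta_2<\rho/2$. The algorithm therefore does not stop. ∎

## D Proof of Corollary 3.4

By balance, the nonzero eigenvalues of $M(0)$ are the numbers $\sigma_i^2/r_1$, each repeated $r_1$ times. Take weights $\omega_j\in[0,1]$ with $\sum_j\omega_j\le r_1x$. Ky Fan's inequality gives
$$\sum_j\omega_j\,u_j^\top M(0)u_j\le\tau(0)-\tau(x).\tag{11}$$
Equality holds for the top eigenvectors and weights $(1,\dots,1,\omega,0,\dots,0)$ of sum $r_1x$.

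(a) The lower bound follows from $M(p)\succeq0$ and (11). For the upper bound, Lemma E.3 shows that $\mathcal P$ contains a vector with $\lfloor r/r_2\rfloor$ entries equal to 1, and $M(1)=0$.

(b) Here $M(p)=\ell(p)M(0)$ with $\ell(p)=(1-pd/n)_+$. By (2), the weights $\omega_j=\min\{1,p_jd/n\}$ have sum at most $r_1r_{\rm eff}$. If $r\le r_2$, the extremal weights are attainable, again by (2).

If $n$ divides $d$, split the components into groups of size $r_2$ and at most one smaller group. Each full group attains the integer total weight $\min\{r_2^2,d/n\}$. Concatenating the allocations gives the extremal weights.

(c) By (2), the mean of the $p_j$ is at most $r_2^{-2}$. Jensen's inequality bounds the maximum in $\Phi(1)$ by $k(1-\ell(r_2^{-2}))\sigma_1^2/r_1$. The allocation $p=r_2^{-2}\mathbf 1$ attains this value.

In (b) and (c), $1-\ell$ is concave, nondecreasing and zero at the origin. Hence $|\Phi(1\pm\epsilon)-\Phi(1)|\le\epsilon\,\tau(0)$, which gives the last claim. ∎

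## E Basic Definitions and Lemmas

We use throughout that a subset of a ball of radius $R$ in an $n$-dimensional normed space contains a $\delta$-net of size at most $(1+2R/\delta)^n$.

**Lemma E.1** (Meckes, 2019; Vershynin, 2018).

*(a) If $\Gamma$ is Haar in $\mathrm{St}(d,q)$ with $q<d$, and $\phi$ is 1-Lipschitz in Frobenius norm, then $\mathbb P(|\phi(\Gamma)-\mathbb E\phi|>\delta)\le2e^{-c_0\delta^2d}$.*

*(b) Let $\delta<1$ and $q\le c_0\delta^2d$. With probability $1-O(e^{-c_0\delta^2d})$, a matrix of size at most $2q\times q$ with independent centered Gaussian entries of variance at most $1/d$ has norm at most $\delta$. For each $i\le2q$, we have $|\chi_{d-i}/\sqrt d-1|\le\delta$ with the same probability.*

**Lemma E.2** (Bhatia, 1997; Davis and Kahan, 1970).

*(a) If $K,K'\succeq0$, then $\|K^{1/2}-K'^{1/2}\|\le\|K-K'\|^{1/2}$.*

*(b) For frames $\Gamma_1,\Gamma_2$ of equal size, some orthogonal $R$ maps the span of $\Gamma_1$ onto that of $\Gamma_2$ and satisfies $\|R-I\|\le\sqrt2\,\|\Gamma_1-\Gamma_2\|$.*

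*(c) Every real symmetric matrix is orthogonally similar to one with constant diagonal.*

**Lemma E.3 (Allocations).**

*(a) If $P$ is an orthogonal projection of rank at most $r$ on $\mathbb R^k\otimes\mathbb R^{r_2}$, the eigenvalue list of $\operatorname{ptr}P$ lies in $\mathcal P$. Conversely, for $p\in\mathcal P$, some such $P$ has $\operatorname{ptr}P=\operatorname{diag}(p')$ with $p'\ge p$.*

*(b) If $p\in\mathcal P$ and $x\in[0,1]$, then $(1-x)p+xr_2^{-2}\mathbf 1\in\mathcal P$.*

*(c) Allocations for $r'$ and $r''$ components concatenate to an allocation for $r'+r''$ components.*

*(d) Statement (2) holds.*

*Proof.* (a) For $K\in\mathbb R^{kr_2\times r}$, let $K_l\in\mathbb R^{k\times r}$ consist of the rows with second index $l$. The matrix $\mathbf K=[K_1,\dots,K_{r_2}]/\sqrt{r_2}$ is square. It satisfies $\mathbf K\mathbf K^\top=\operatorname{ptr}(KK^\top)$, and $\mathbf K^\top\mathbf K\in\mathcal Q_r$ exactly when $\|K\|\le1$. Writing $P=KK^\top$ proves the first claim.

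For the converse, choose $\mathbf K$ with $\mathbf K\mathbf K^\top=\operatorname{diag}(p)$ and $\mathbf K^\top\mathbf K\in\mathcal Q_r$. The projection $P$ onto the range of $K$ satisfies $P\succeq KK^\top$, so $\operatorname{ptr}P\succeq\operatorname{diag}(p)$. Weyl's monotonicity theorem and a rotation of $\mathbb R^k$ finish the argument.

(b) The set $\mathcal Q_r$ is convex and contains $I/r_2^2$.

(c) Take the direct sum of the two matrices block by block.

(d) The inclusion follows by taking traces. Now let $r\le r_2$, and let $p\ge0$ satisfy $\sum_jp_j\le r/r_2$. Partition the indices $(l,i)\in\mathbb Z_{r_2}\times\{1,\dots,r\}$ into the $r_2$ classes $\{(i+a,i):i\le r\}$, for $a\in\mathbb Z_{r_2}$. Assign $r$ of the numbers $p_j$ to each class. On each class, place a symmetric matrix with those eigenvalues and constant diagonal, using Lemma E.2(c). Call the resulting matrix $\Pi$.

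Distinct indices in one class have distinct $l$, so every block $\Pi_{ll}$ is diagonal. Therefore
$$\sum_l\Pi_{ll}=\frac1r\Big(\sum_jp_j\Big)I\preceq\frac1{r_2}I.$$
∎
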